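\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs,booktabs,tabularx,xspace}
\usepackage{hyperref}
\spnewtheorem{hypothesis}{Hypothesis}{\bfseries}{\itshape}
\newcommand{\FPT}{\ensuremath{\mathsf{FPT}}\xspace}
\newcommand{\EGAL}{\textsc{Egal}\xspace}
\newcommand{\UTIL}{\textsc{Util}\xspace}
\newcommand{\SUS}{\textsc{Subset Sum}\xspace}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\vc}{\mathrm{vc}}

\begin{document}
\title{Egalitarian Connected Allocations on Classes of Bounded Clique-Width:
A Dichotomy under the Hardness of Subset Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Dichotomy for Egalitarian Connected Allocations}
\institute{}
\maketitle

\begin{abstract}
Bandopadhyay et al.\ showed that maximizing egalitarian or utilitarian welfare
over connected allocations is fixed-parameter tractable (\FPT) in the number $n$
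of agents on trees and cycles, and that tractability passes to disjoint unions.
We ask how far this extends for egalitarian welfare, with additive valuations
written in binary. Assume that \SUS on $s$ numbers needs circuits of size
$2^{\Omega(s)}$ for all large $s$. We prove that on an \emph{arbitrary} class of
connected graphs of bounded clique-width, and in particular of bounded treewidth,
the problem is \FPT if and only if the graphs have polynomially many bonds. The
class need not be closed under any operation. The assumption is necessary, in
the sense that it is equivalent to the non-uniform version of this dichotomy.

The dichotomy rests on two unconditional results. First, every connected graph
of bounded clique-width with $\beta$ bonds encodes, with two agents, all
instances of \SUS on $\Omega(\log\beta)$ numbers. Second, on every graph both
objectives can be maximized in time $3^n(\beta+1)^2$, up to a factor polynomial
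in the input length.
\end{abstract}

\section{Introduction}
When offices, plots of land or time slots are divided among several agents, a
share is often useful only if it comes in one piece. The model of
\emph{connected fair division}~\cite{bouveret} expresses this by placing the
goods on the vertices of a graph. A \emph{connected allocation} of $G=(V,E)$ to
the agents $N=\{1,\dots,n\}$ is a partition $(A_1,\dots,A_n)$ of $V$ in which
every bundle induces a connected subgraph. We consider the following two problems
of Bandopadhyay et al.~\cite{source}. In both, the input consists of $G$,
additive valuations $u_i:V\to\mathbb{Z}_{\ge0}$ for $i\in N$, and a threshold
$t\in\mathbb{Z}_{\ge0}$, with all numbers in binary.

\begin{definition}[\textsc{Connected Utilitarian Graph Welfare}, \UTIL]
Decide whether some connected allocation has $\sum_{i\in N}u_i(A_i)\ge t$.
\end{definition}

\begin{definition}[\textsc{Connected Egalitarian Graph Welfare}, \EGAL]
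Decide whether some connected allocation has $\min_{i\in N}u_i(A_i)\ge t$.
\end{definition}

Both problems are $\mathsf{NP}$-hard on paths, which makes $n$ a natural
parameter. It is proved in~\cite{source} that they are \FPT on trees and cycles,
and that an \FPT algorithm for a graph class lifts to disjoint unions at the cost
of a factor $2^{\OO(n\log n)}$. On graphs of bounded treewidth the two objectives
behave differently: \UTIL remains \FPT, while \EGAL is $\mathsf{NP}$-hard for two
agents on the graphs $K_{2,q}$.

So \EGAL is tractable on some tree-like classes and intractable on others. In
this paper we locate the boundary, under an assumption on \SUS. It is determined
by the number $\beta(G)$ of \emph{bonds}, that is, the number of ways to split a
component of $G$ into two nonempty connected parts.

\begin{table}[t]
\centering\small
\caption{Complexity with respect to the number $n$ of agents. Here $m$ is the
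number of vertices, $\beta$ the number of bonds and $|I|$ the input length.}
\label{tab:results}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{4pt}
\begin{tabularx}{\linewidth}{>{\raggedright\arraybackslash}X
>{\raggedright\arraybackslash}Xll}
\toprule
\textbf{Structure}&\textbf{Result}&\textbf{Assumption}&\textbf{Where}\\
\midrule
Forests, unions of cycles&Both problems \FPT&none&\cite{source}\\
All graphs&Both problems in time $3^n(\beta+1)^2|I|^{\OO(1)}$&none&
Thm.~\ref{thm:alg}\\
Any class of connected graphs of bounded clique-width&
\EGAL is \FPT if and only if $\beta\le m^{\OO(1)}$&Hyp.~\ref{hyp}&
Thm.~\ref{thm:main}\\
Any class of connected graphs&\EGAL is \FPT only if $\beta\le m^{\OO(\log m)}$&
Hyp.~\ref{hyp}&Cor.~\ref{cor:lower}\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Our contributions}
Table~\ref{tab:results} lists the results. The main one is
Theorem~\ref{thm:main}. Below, $m$ denotes the number of vertices.

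\smallskip\noindent\textbf{Intractability.}
A hardness proof usually builds a graph that suits the reduction. To treat an
arbitrary class, we must work with whatever graph the class offers. We show that
\emph{every} connected graph $G$ of bounded clique-width encodes \SUS on
$\Omega(\log\beta(G))$ numbers, using two agents (Theorem~\ref{thm:reduction}).
Thus, if \SUS needs circuits of exponential size, then for two agents on such a
graph, trying all bonds is optimal up to a polynomial.

The reduction for $K_{2,q}$ places the numbers on vertices that can be given to
either agent independently. This does not suffice in general. If two vertices are
joined by $k$ disjoint paths with $\ell$ inner vertices each, there are at least
$\ell^k$ bonds, but only $\OO(k)$ vertices can be assigned independently. We
therefore represent a bit by a linear function of the allocation. We prove that
the indicator vectors of the bonds have an affine section which projects
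\emph{exactly} onto a Boolean cube of dimension $\Omega(\log\beta(G))$
(Theorem~\ref{thm:cube}).

\smallskip\noindent\textbf{Parameterized by number of agents.}
We complement this with a dynamic program for both objectives that runs in time
$3^n(\beta+1)^2|I|^{\OO(1)}$ on every graph (Theorem~\ref{thm:alg}). It covers
forests and unions of cycles without the factor $2^{\OO(n\log n)}$. Under
Hypothesis~\ref{hyp}, the two results give the dichotomy: on a class of connected
graphs of bounded clique-width, \EGAL is \FPT exactly when the class has
polynomially many bonds. Under the same hypothesis, and for the same classes, the
lifting theorem of~\cite{source} extends from components to blocks, and the
dependence on $n$ drops to $3^n$ whatever it was before
(Corollary~\ref{cor:lift}).

\smallskip\noindent\textbf{The assumption.}
If Hypothesis~\ref{hyp} fails, then \EGAL is non-uniformly \FPT on a class of
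treewidth two with superpolynomially many bonds (Theorem~\ref{thm:converse}).
Hence the hypothesis is equivalent to the non-uniform form of the dichotomy. For
classes of unbounded clique-width we do not obtain a dichotomy: the case where
the number of bonds is superpolynomial but at most $m^{\OO(\log m)}$ remains open.

\subsection{Related Work}
Bouveret et al.~\cite{bouveret} introduced the model. They proved that
proportionality is \FPT in $n$ on trees and $\mathsf{NP}$-hard for two agents on
$K_{2,q}$. Their dynamic program records the best value for the owner of a vertex
when a given set of other agents is served below it. It underlies the tree
algorithms of Bandopadhyay et al.~\cite{source}, and our algorithm uses the same
idea. Deligkas et al.~\cite{deligkas} studied proportionality and envy-based
notions under combinations of $n$ with width parameters and bounds on the
valuations.

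Partitioning with a single weight function has a longer history. Polynomial
algorithms are known for max-min partitions of ladders~\cite{becker} and for
partitions of cactus graphs with lower and upper weight bounds~\cite{buchin}. The
latter problem is $\mathsf{NP}$-hard on series-parallel graphs~\cite{ito}. Each
of these results concerns one particular class. Duarte et al.~\cite{duarte}
studied the problem of finding a largest bond.

Our models for a classification over arbitrary classes are the theorems of
Grohe~\cite{grohe} and Marx~\cite{marx} on constraint satisfaction. Our proof
uses the standard Myhill--Nerode equivalence of partial solutions~\cite{df}.
Gallot et al.~\cite{gallot} studied when the number of runs of a tree automaton
grows polynomially. Their results concern the maximum over all inputs of a given
size, whereas we need a statement about each single graph.

We do not use the Exponential Time Hypothesis, which has recently been reported to
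be false~\cite{eth}. \SUS on $s$ numbers can be solved in time about
$2^{s/2}$~\cite{hs}. The fastest worst-case algorithm we know of is randomized
and takes time $\OO(2^{0.49s})$~\cite{subsetsum}.

\section{Preliminaries}
\textbf{Notations.}
Graphs are finite, simple and undirected, and logarithms are binary. We write
$m=|V|$ and denote the length of an instance by $|I|$. Bundles may be empty; the
results also hold if this is forbidden. A class has \emph{polynomially many
bonds} if, for some $d$, all its graphs satisfy $\beta(G)\le m^d$. For a
connected graph $G$, let $\BB\subseteq\{0,1\}^V$ consist of the indicator vectors
of the sets $S$ such that $S$ and $V\setminus S$ are both nonempty and connected.
Thus $|\BB|=2\beta(G)$.

A nonempty set $P\subseteq\{0,1\}^X$ \emph{shatters} $Y\subseteq X$ if every
vector of $\{0,1\}^Y$ is the restriction of a member of $P$. Let $\vc(P)$ be the
largest size of a shattered set. Note that $\vc(P)\ge1$ when $|P|\ge2$. The
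Sauer--Shelah lemma~\cite{sauer,shelah} gives $|P|\le(|X|+1)^{\vc(P)}$.

A graph with $m\ge2$ has \emph{rank-width} at most $w$ if there is a tree $T$ of
maximum degree at most three with leaf set $V$ such that, for every edge of $T$,
the adjacency matrix between the leaves on its two sides has rank at most $w$
over $\mathrm{GF}(2)$. A class has bounded clique-width if and only if it has
bounded rank-width~\cite{os}. Rank-width is at most treewidth plus
one~\cite{oum}.

\smallskip\noindent\textbf{Parameterized Complexity.}
A problem is \FPT on a class if an algorithm solves, in time $f(n)|I|^{\OO(1)}$,
all instances whose graph lies in the class. It is \emph{non-uniformly} \FPT if
Boolean circuits of size $f(n)|I|^{\OO(1)}$ do so. In \SUS we are given
non-negative integers $a_1,\dots,a_s,b$, and ask whether $\sum_k a_ky_k=b$ for
some $y\in\{0,1\}^s$.

\begin{hypothesis}\label{hyp}
There is $\delta>0$ such that, for all sufficiently large $s$, every circuit that
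decides \SUS on $s$ numbers, with numbers and target of at most $s^4$ bits, has
size at least $2^{\delta s}$.
\end{hypothesis}

\section{Intractability for Two Agents}\label{sec:hard}
In this section $G$ is connected and $m\ge2$. The hardness comes from the
following structure.

\begin{definition}
An \emph{$s$-cube} in $G$ consists of a system of at most $m$ linear equations on
$\QQ^V$, with solution set $L$, and a linear map $z:\QQ^V\to\QQ^s$ such that
$z(\BB\cap L)=\{0,1\}^s$.
\end{definition}

Clearly $s\le\log|\BB|\le m$. Projecting onto a shattered set gives a
$\vc(\BB)$-cube with no equations. For bounded rank-width, the upper bound
$\log|\BB|$ is attained up to a constant factor.

\begin{theorem}\label{thm:cube}
For every $w$ there is $c_w>0$ such that every connected graph with at least two
vertices and rank-width at most $w$ has an $s$-cube with $s\ge c_w\log|\BB|$. All
its coefficients lie in a finite set of rationals that depends only on $w$.
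\end{theorem}

The difficulty is to exclude bonds that satisfy the equations but are mapped
outside $\{0,1\}^s$. We will group partial solutions into states and give each
state a score. The construction ensures that an unwanted solution lies in a state
of strictly higher score than the intended ones. On the whole graph all bonds lie
in one state, so none of them can be unwanted.

\subsection{Regions and States}
Fix a tree $T$ witnessing rank-width at most $w$. A \emph{region} is a nonempty
set $X=V\cap V(\tau)$, where $\tau$ is a subtree of $T$ such that at most two
edges of $T$ have exactly one end in $\tau$. The set $V$ and all singletons are
regions.

A \emph{pattern} on $X$ is a vector in $\{0,1\}^X$. Two patterns $a,a'$ on $X$
are \emph{equivalent} if $(a,b)\in\BB\Leftrightarrow(a',b)\in\BB$ for all
$b\in\{0,1\}^{V\setminus X}$. The equivalence classes are the \emph{states} of
$X$, and $[a]$ denotes the state of $a$. In particular, $\BB$ is a state of $V$.

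Suppose $X$ is partitioned into regions $Y_1,\dots,Y_d$. A \emph{box} is a
product $Q_1\times\dots\times Q_d$ in which each \emph{factor} $Q_j$ is a state
of $Y_j$. Exchanging one part at a time shows that all patterns in a box are
equivalent. Hence every state $P$ of $X$ is a disjoint union of boxes. For each
box in $P$, a union of sets shattered by the factors is shattered by $P$, so
\begin{equation}\label{eq:vc}
\vc(P)\ge\sum_j\vc(Q_j).
\end{equation}

\begin{lemma}\label{lem:states}
There is an integer $C\ge2$, depending only on $w$, such that every region has at
most $C$ states.
\end{lemma}
\begin{proof}
The complement of a region $X$ consists of the leaves beyond at most two edges of
$T$. So the adjacency matrix between $X$ and $V\setminus X$ has rank at most
$2w$, and at most $r=2^{2w}$ distinct rows. The subsets of $X$ therefore have at
most $2^r$ different neighbourhoods in $V\setminus X$. For $S\subseteq X$, record
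for each such neighbourhood whether it belongs to zero, one, or at least two
components of $G[S]$.

For $O\subseteq V\setminus X$, this record and $O$ determine whether $S\cup O$ is
nonempty and connected. If $O=\emptyset$, the condition is that $G[S]$ has
exactly one component. Otherwise, the condition is that every component of $G[S]$
has a neighbour in $O$, and that $G[O]$ becomes connected when the neighbours in
$O$ of each component are made pairwise adjacent. Thus the records of $S$ and
$X\setminus S$ determine the state of the indicator vector of $S$, and
$C=9^{2^r}$ suffices.
\qed\end{proof}

Put $M=2C(C+1)^C$. Next we split a region so that all its states shrink at once.

\begin{lemma}\label{lem:split}
There is an integer $D\ge C$, depending only on $w$, such that every region $X$
with $|X|\ge2$ has a partition into regions $Y_1,\dots,Y_d$, $2\le d\le D$, with
the following property. If a box $Q_1\times\dots\times Q_d$ lies in a state $P$,
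and $|Y_j|\ge2$ and $|Q_j|\ge2$, then $|Q_j|\le|P|/M$.
\end{lemma}
\begin{proof}
We first obtain the factor $3/4$ in place of $1/M$. Let $\tau$ be a subtree
defining $X$, and let $P$ be a state of $X$ with $|P|\ge2$. Call a subtree
$\tau'$ of $\tau$ \emph{$P$-heavy} if more than $\frac34|P|$ members of $P$ have
the same restriction to $X\setminus V(\tau')$. If two $P$-heavy subtrees were
disjoint, more than $|P|/2\ge1$ members of $P$ would agree on all of $X$, which
is impossible. By the Helly property of subtrees, some node $c_P$ of $\tau$ lies
in all $P$-heavy subtrees.

Mark the nodes $c_P$, the ends in $\tau$ of the edges leaving $\tau$, and one
vertex of $X$. Root $\tau$ at a marked node, and let $Z$ be the closure of the
marked nodes under lowest common ancestors. Then $|Z|\le2(C+3)$. A component of
$\tau-Z$ is left by at most two edges of $T$, one upwards and at most one
downwards. As parts take the singletons of $Z\cap X$ and the nonempty
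intersections of $X$ with the components of $\tau-Z$. These are regions. There
are at least two of them and at most $4|Z|\le8C+24$.

Let $a\in P$, where $|P|\ge2$, and let $Y$ be a part with $|Y|\ge2$. The
component defining $Y$ avoids $c_P$, so it is not $P$-heavy. Replacing $a|_Y$ by
the members of $[a|_Y]$ gives members of $P$ that agree outside $Y$. Hence
$|[a|_Y]|\le\frac34|P|$.

Now choose $h$ with $(4/3)^h\ge M$. Perform $h$ rounds, splitting in each round
every current part that is not a singleton, and put $D=(8C+24)^h$. A final part
$Y$ with $|Y|\ge2$ ends a chain $X=X_0\supset\dots\supset X_h=Y$. For a pattern
$a$ on $X$, the numbers $|[a|_{X_i}]|$ do not increase along the chain. If the
last is at least two, then all are, and each is at most $3/4$ of its predecessor.
\qed\end{proof}

Apply Lemma~\ref{lem:split} to $V$ and recursively to the parts. From now on we
use only the regions obtained in this way, and call $Y_1,\dots,Y_d$ the
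\emph{children} of $X$.

\subsection{Scores}
We define a subspace $U_X\subseteq\QQ^X$ for each region $X$. If $|X|=1$, let
$U_X=\QQ^X$. Otherwise let $U_X$ be the span of the patterns $a$ with $|[a]|=1$.
Its dimension is at most $C$. It therefore projects injectively onto some set of
at most $C$ coordinates, and contains at most $2^C$ patterns. If a pattern is
alone in its state, then so is its restriction to any child. Consequently,
\begin{equation}\label{eq:restrict}
x\in U_X\quad\Longrightarrow\quad x|_Y\in U_Y\text{ for every child $Y$ of $X$.}
\end{equation}

A state $P$ of $X$ is \emph{active} if $P\not\subseteq U_X$. In that case
$|X|\ge2$ and $|P|\ge2$. By~\eqref{eq:restrict}, a state is active whenever one
of its boxes has an active factor.

We define the \emph{score} $\mu(P)$ from the bottom up. Inactive states have
score $0$. Let $X$ have children $Y_1,\dots,Y_d$. For a state $P$ of $X$, let
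$\mu_j(P)$ be the maximum of $\mu(Q_j)$ over the boxes in $P$ in which $Q_j$ is
active and no other factor is. Put $\mu_j(P)=0$ if there is no such box. Two
distinct indices $i,j$ are \emph{twins} if, for all states $P,P'$ of $X$,
\[
\mu_i(P)=0\iff\mu_j(P)=0,\qquad
\mu_i(P)<\mu_i(P')\iff\mu_j(P)<\mu_j(P').
\]
Replacing the positive values of $\mu_j$ by their ranks gives a function from the
states of $X$ to $\{0,\dots,C\}$, and indices with the same function are twins.
So a set of indices without twins has size at most $(C+1)^C$.

The score of an active state $P$ is the largest of the following numbers:
\begin{itemize}
\item[(a)] $2$;
\item[(b)] $\sum_j\mu(Q_j)$, for a box $Q_1\times\dots\times Q_d$ in $P$;
\item[(c)] $1+\min\{\mu_i(P),\mu_j(P)\}$, for twins $i,j$ with $\mu_i(P)>0$.
\end{itemize}
For every state $P$ of $X$, active or not, and every box in $P$, we then have
\begin{equation}\label{eq:mu}
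\mu(P)\ge\sum_j\mu(Q_j).
\end{equation}

A large state has a large score or shatters a large set. To make this precise,
put $\psi(P)=\mu(P)+\vc(P)$ and $\Gamma=2C^D$.

\begin{lemma}\label{lem:count}
Every state $P$ with $|P|\ge2$ satisfies $|P|\le\Gamma^{2\psi(P)-1}$.
\end{lemma}
\begin{proof}
We use induction on the size of the region. Note that $\psi(P)\ge1$. If $P$ is
inactive, then $|P|\le2^C\le\Gamma$. So let $P$ be active. For a box in $P$, let
$J=\{j:|Q_j|\ge2\}$. By induction the box has size at most
\[
\Gamma^{2\sum_{j\in J}\psi(Q_j)-|J|},
\]
and $\sum_{j\in J}\psi(Q_j)\le\psi(P)$ by~\eqref{eq:vc} and~\eqref{eq:mu}. Call
the box \emph{tight at $j$} if $J=\{j\}$ and $\psi(Q_j)=\psi(P)$. A box that is
not tight has size at most $\Gamma^{2\psi(P)-2}$.

Consider a box that is tight at $j$. Then $\vc(Q_j)=\vc(P)$ and
$\mu(Q_j)=\mu(P)\ge2$. So $Q_j$ is active, while every other factor is a single
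pattern and is inactive. It follows that $\mu_j(P)\ge\mu(P)$. By
Lemma~\ref{lem:split}, the box has size at most $|P|/M$.

We now count the tight boxes. If boxes were tight at two twins, then~(c) would
give $\mu(P)\ge1+\mu(P)$. So at most $(C+1)^C$ indices occur. Suppose that two
different boxes are tight at $j$ and have the same factor $Q_j$. They are
constant outside $Y_j$ and differ at some vertex there. Adding this vertex to a
largest set shattered by $Q_j$ gives $\vc(P)>\vc(Q_j)$, a contradiction. So at
most $C$ boxes are tight at each index.

Hence there are at most $M/2$ tight boxes, and they cover at most half of $P$.
There are at most $C^D$ boxes in all, so
$|P|\le2C^D\,\Gamma^{2\psi(P)-2}=\Gamma^{2\psi(P)-1}$.
\qed\end{proof}

\subsection{Constructing the Cube}
Each of the rules (a)--(c) corresponds to a construction. Rule~(b) concatenates
the bits encoded in several children. Rule~(c) lets either of two children encode
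the same bits, and the choice of the child supplies one more. In the next lemma,
the linear function $\lambda$ indicates whether a region is in use.

\begin{lemma}\label{lem:gadget}
For every active state $P$ of a region $X$ there are an integer $s\ge0$, a
subspace $W\subseteq\QQ^X$, and linear maps $\lambda:\QQ^X\to\QQ$ and
$z:\QQ^X\to\QQ^s$ with the following properties.
\begin{enumerate}
\item[(G1)] $U_X\subseteq W$, and $\lambda$ and $z$ vanish on $U_X$.
\item[(G2)] For every $y\in\{0,1\}^s$, some $a\in P\cap W$ has $\lambda(a)=1$ and
$z(a)=y$.
\item[(G3)] Every pattern $a\in W$ with $\lambda(a)\ne0$ has
$\mu([a])\ge\mu(P)$. The inequality is strict if
$z(a)/\lambda(a)\notin\{0,1\}^s$.
\item[(G4)] $s\ge\mu(P)-2\vc(P)$.
\end{enumerate}
Moreover, $W$ is defined by at most $|X|-1$ equations. The coefficients of these
equations, of $\lambda$ and of $z$ are fractions whose numerators and
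denominators are at most $(C+1)!$ in absolute value.
\end{lemma}
\begin{proof}
We use induction on $|X|$, according to a rule that attains $\mu(P)$. We write
$x_j$ for the restriction of $x$ to the child $Y_j$.

\smallskip\noindent\textbf{Rule (a).}
Here $\mu(P)=2$. Choose $a^*\in P\setminus U_X$, and a linear function $\lambda$
that vanishes on $U_X$ and has $\lambda(a^*)=1$. Since $U_X$ has a basis of
patterns, these are at most $C+1$ independent conditions with $0/1$ coefficients.
Cramer's rule gives a solution with the stated bound. Put $W=\QQ^X$ and $s=0$.
Then (G1) and (G2) are clear. A pattern $a$ with $\lambda(a)\ne0$ lies outside
$U_X$, so $[a]$ is active and $\mu([a])\ge2$. As $s=0$, this is all that (G3)
asks. Finally, (G4) follows from $\vc(P)\ge1$.

\smallskip\noindent\textbf{Rule (b).}
Here $\mu(P)=\sum_{j\in J}\mu(Q_j)$ for a box in $P$, where $J\ne\emptyset$
indexes the active factors. For $j\in J$, let $(s_j,W_j,\lambda_j,z_j)$ be given
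by induction for $Q_j$. Let $W$ consist of the vectors $x$ for which
$x_j\in W_j$ for all $j\in J$, and the numbers $\lambda_j(x_j)$, $j\in J$, are
equal. Put $\lambda(x)=\lambda_{j_0}(x_{j_0})$ for a fixed $j_0\in J$. Let $z(x)$
be the concatenation of the vectors $z_j(x_j)$, so that $s=\sum_{j\in J}s_j$.

Property (G1) follows from~\eqref{eq:restrict}. For (G2), use (G2) in each child
with $j\in J$, and take any member of $Q_j$ for $j\notin J$. The resulting
pattern lies in the box, hence in $P$. For (G3), let $a\in W$ be a pattern with
$\lambda(a)\ne0$. Then $\lambda_j(a_j)=\lambda(a)\ne0$ for all $j\in J$.
By~\eqref{eq:mu} and induction,
\[
\mu([a])\ge\sum_{j\in J}\mu([a_j])\ge\sum_{j\in J}\mu(Q_j)=\mu(P).
\]
If $z(a)/\lambda(a)$ is not a $0/1$ vector, then neither is some
$z_j(a_j)/\lambda_j(a_j)$, and the second inequality is strict. Property (G4)
follows by summing and using~\eqref{eq:vc}.

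\smallskip\noindent\textbf{Rule (c).}
Number the children so that the twins are $1$ and $2$. Thus
\[
\mu(P)=1+\min\{\mu_1(P),\mu_2(P)\},\qquad \mu_1(P),\mu_2(P)>0.
\]
For $j=1,2$, choose a box $R_j\subseteq P$ attaining $\mu_j(P)$. Let $Q_j$ be its
only active factor, and let $(s_j,W_j,\lambda_j,z_j)$ be given by induction for
$Q_j$. Keep only the first $s'=\min\{s_1,s_2\}$ coordinates of $z_1$ and $z_2$.
This preserves (G1)--(G3). Put $s=s'+1$ and
\begin{align*}
W&=\{x:\ x_1\in W_1,\ x_2\in W_2\},\\
\lambda(x)&=\lambda_1(x_1)+\lambda_2(x_2),\\
z(x)&=\bigl(\lambda_1(x_1),\ z_1(x_1)+z_2(x_2)\bigr).
\end{align*}
Property (G1) follows from~\eqref{eq:restrict}, and (G4) from
$\vc(Q_1),\vc(Q_2)\le\vc(P)$.

For (G2), let $y=(1,y')$. Take $a_1\in Q_1\cap W_1$ with $\lambda_1(a_1)=1$ and
$z_1(a_1)=y'$, and extend it to a pattern $a\in R_1$. The second factor of $R_1$
is inactive, so $a_2\in U_{Y_2}$. By (G1), $a_2\in W_2$, $\lambda_2(a_2)=0$ and
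$z_2(a_2)=0$. Hence $a\in P\cap W$, $\lambda(a)=1$ and $z(a)=y$. For $y=(0,y')$,
use $Q_2$ and $R_2$ in the same way.

For (G3), let $a\in W$ be a pattern with $\lambda(a)\ne0$, and put $P'=[a]$.
Choose $\{i,j\}=\{1,2\}$ with $\lambda_i(a_i)\ne0$. By induction,
\begin{equation}\label{eq:child}
\mu([a_i])\ge\mu(Q_i)=\mu_i(P)\ge\mu(P)-1.
\end{equation}
In particular, $[a_i]$ is active. If the box containing $a$ has a second active
factor, then~\eqref{eq:mu} gives $\mu(P')\ge\mu([a_i])+2>\mu(P)$, and we are
done.

Otherwise $[a_i]$ is its only active factor, and so
$\mu_i(P')\ge\mu([a_i])\ge\mu_i(P)$. Since $i$ and $j$ are twins, also
$\mu_j(P')\ge\mu_j(P)$. Rule~(c) for $P'$ now gives $\mu(P')\ge\mu(P)$.
Furthermore $a_j\in U_{Y_j}$, so $\lambda_j(a_j)=0$ and $z_j(a_j)=0$. Thus
$z(a)/\lambda(a)$ consists of a $0$ or a $1$ followed by
$z_i(a_i)/\lambda_i(a_i)$. If it is not a $0/1$ vector, then the first inequality
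in~\eqref{eq:child} is strict. In that case $\mu_i(P')>\mu_i(P)$, hence
$\mu_j(P')>\mu_j(P)$, and rule~(c) gives $\mu(P')>\mu(P)$.

\smallskip\noindent\textbf{Size of the description.}
Rules (b) and (c) add or subtract only functions on disjoint sets of coordinates.
So every nonzero coefficient is, up to sign, one produced by rule~(a). Rule~(b)
uses at most $\sum_{j\in J}(|Y_j|-1)+|J|-1\le|X|-1$ equations, and rule~(c)
introduces no new equation.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:cube}]
The set $\BB$ is a state of $V$, and $|\BB|\ge2$. By Lemma~\ref{lem:count},
$\psi(\BB)\ge\log|\BB|/(2\log\Gamma)$. We find a cube of dimension at least
$\psi(\BB)/4$, so that $c_w=1/(8\log\Gamma)$ works. If
$\vc(\BB)\ge\psi(\BB)/4$, project onto a largest shattered set.

Otherwise $\mu(\BB)>0$, so $\BB$ is active. Apply Lemma~\ref{lem:gadget} to it,
and put $L=\{x\in W:\lambda(x)=1\}$. By (G4),
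$s\ge\psi(\BB)-3\vc(\BB)\ge\psi(\BB)/4$. By (G2), $z(\BB\cap L)$ contains
$\{0,1\}^s$. Every $a\in\BB\cap L$ has $[a]=\BB$, so the inequality in (G3) is
not strict, and therefore $z(a)\in\{0,1\}^s$.
\qed\end{proof}

\subsection{The Reduction from Subset Sum}
It remains to turn a cube into valuations.

\begin{theorem}\label{thm:reduction}
Fix $w$. For every connected graph $G$ with $m\ge2$ and rank-width at most $w$,
there are $s\ge c_w\log(2\beta(G))$ and an advice string of length polynomial in
$m$ such that the following holds. Given the advice, any instance of \SUS on $s$
numbers can be transformed in polynomial time into $m-1$ two-agent instances of
\EGAL on $G$, and it is a yes-instance if and only if at least one of them is.
Without a bound on the rank-width, the same holds for some
$s\ge\log(2\beta(G))/\log(m+1)$.
\end{theorem}
\begin{proof}
The advice is $G$ together with an $s$-cube $(L,z)$. In the first case the cube
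comes from Theorem~\ref{thm:cube}. In the second it is the projection onto a
largest shattered set, and the bound on $s$ is the Sauer--Shelah lemma.

Since $z(\BB\cap L)=\{0,1\}^s$, the instance $(a_1,\dots,a_s,b)$ has a solution
if and only if some $x\in\BB$ satisfies the equations of $L$ and the equation
$\sum_ka_kz(x)_k=b$. Clear denominators, and write these equations as
$e_k\cdot x=b_k$ for $k=0,\dots,r$. Take an integer
$R>\max_k(\|e_k\|_1+|b_k|)$, and put $e=\sum_kR^ke_k$ and $b^*=\sum_kR^kb_k$.
For a $0/1$ vector $x$, each $e_k\cdot x-b_k$ is an integer of absolute value
less than $R$. So $x$ satisfies all the equations if and only if $e\cdot x=b^*$.

Let $K=\|e\|_1+|b^*|+1$, and define positive weights $p(v)=e(v)+K$. For
$j=1,\dots,m-1$, put $t_j=b^*+jK$ and $t_j'=p(V)-t_j$. Both are positive. A set
$S\subseteq V$ has $p(S)=t_j$ if and only if $|S|=j$ and $e(S)=b^*$. The $j$-th
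instance has
\[
u_1=t_j'\,p,\qquad u_2=t_j\,p,\qquad t=t_jt_j'.
\]
An allocation $(S,V\setminus S)$ reaches $t$ if and only if $p(S)\ge t_j$ and
$p(V\setminus S)\ge t_j'$, that is, if and only if $p(S)=t_j$. Hence one of these
instances is a yes-instance exactly when $e\cdot x=b^*$ for some $x\in\BB$.
\qed\end{proof}

\begin{corollary}\label{cor:lower}
Assume Hypothesis~\ref{hyp}. Let $\mathscr F$ be a class of connected graphs on
which \EGAL with two agents has circuits of polynomial size. Then
$\beta(G)\le m^{\OO(\log m)}$ for $G\in\mathscr F$. If $\mathscr F$ has bounded
clique-width, then it has polynomially many bonds.
\end{corollary}
\begin{proof}
If either conclusion fails, then $\mathscr F$ contains a sequence of graphs along
which the number $s$ of Theorem~\ref{thm:reduction} satisfies
$s/\log m\to\infty$. Hard-wire the advice, and take the disjunction of the
answers to the $m-1$ instances. For infinitely many $s$, this gives circuits of
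size $(m+s)^{\OO(1)}=2^{o(s)}$ for \SUS on $s$ numbers of at most $s^4$ bits,
contrary to the hypothesis.
\qed\end{proof}

\section{Parameterization by Number of Agents}
Corollary~\ref{cor:lower} uses only two agents. We now show that further agents
cost only a factor $3^n$, apart from a polynomial in $\beta(G)$ and the input
length. The dichotomy follows.

\subsection{An FPT Algorithm for Graphs with Few Bonds}
Here $G$ need not be connected. A \emph{shore} is a nonempty connected set $Y$
whose complement within its component is connected or empty. There are at most
$2\beta(G)+m$ shores. A vertex $v$ of a shore $Y$ is an \emph{entry} if it has a
neighbour outside $Y$, or if $Y$ is a whole component. Every shore has an entry.
Shores will take the place of the rooted subtrees in the dynamic programs
of~\cite{bouveret,source}.

\begin{lemma}\label{lem:shore}
If $v$ is an entry of a shore $Y$, then every component of $G[Y-v]$ is a shore.
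\end{lemma}
\begin{proof}
Let $K$ be the component of $G$ containing $Y$. The set
$(K\setminus Y)\cup\{v\}$ is connected, and every component of $G[Y-v]$ contains
a neighbour of $v$. So $K$ stays connected when one of these components is
removed.
\qed\end{proof}

\begin{theorem}\label{thm:alg}
On every graph $G$, both \EGAL and \UTIL can be solved deterministically in time
$3^n(\beta(G)+1)^2|I|^{\OO(1)}$.
\end{theorem}
\begin{proof}
For \UTIL let $g(y)=y$. For \EGAL let $g(y)=0$ if $y\ge t$, and $g(y)=-\infty$
otherwise. In both cases $g$ is non-decreasing and $g(-\infty)=-\infty$. A
maximum over the empty set is $-\infty$.

\smallskip\noindent\textbf{Tables.}
For $Y\subseteq V$ and $S\subseteq N$, let $F[Y,S]$ be the maximum of
$\sum_{j\in S}g(u_j(A_j))$ over the partitions $(A_j)_{j\in S}$ of $Y$ into
nonempty connected sets. For $Y\subseteq Z\subseteq V$ and $i\in N\setminus S$,
let
\[
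H[i,Z,Y,S]=\max_B\ \bigl(u_i(B)+F[Y\setminus B,S]\bigr).
\]
Here $B$ ranges over the subsets of $Y$, including $\emptyset$, such that every
component of $G[B]$ has a neighbour in $Z\setminus Y$.

The optimal utilitarian welfare is $\max_SF[V,S]$. An egalitarian instance with
$t>0$ is a yes-instance exactly when $F[V,N]=0$, and one with $t=0$ exactly when
$F[V,S]=0$ for some $S$. If empty bundles are forbidden, only $S=N$ is used.

\smallskip\noindent\textbf{Recurrences.}
For $Y=\emptyset$, both tables have value $0$ if $S=\emptyset$, and $-\infty$
otherwise. If $G[Y]$ is disconnected, let $Y'$ be the component containing the
first vertex of $Y$ in a fixed order of $V$. No edge joins $Y'$ to
$Y\setminus Y'$, so
\begin{equation}\label{eq:union}
F[Y,S]=\max_{S'\subseteq S}\ \bigl(F[Y',S']+F[Y\setminus Y',S\setminus S']\bigr).
\end{equation}
For the same reason, this recurrence also holds for $H[i,Z,\cdot,\cdot]$.

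Now let $Y$ be a shore, and fix an entry $v$ of it. Then
\begin{equation}\label{eq:open}
F[Y,S]=\max_{i\in S}\ g\bigl(u_i(v)+H[i,Y,Y-v,S-i]\bigr).
\end{equation}
Indeed, a bundle $B\cup\{v\}$ with $B\subseteq Y-v$ is connected if and only if
every component of $G[B]$ contains a neighbour of $v$. Moreover, $g$ commutes
with maxima, and $g(y+y')=g(y)+y'$ whenever $y'$ is a value of $F$. For \EGAL
this identity holds because $y'\in\{0,-\infty\}$.

Finally, for a shore $Y$,
\begin{equation}\label{eq:grow}
H[i,Z,Y,S]=\max\Bigl\{F[Y,S],\ \max_v\bigl(u_i(v)+H[i,Z,Y-v,S]\bigr)\Bigr\},
\end{equation}
where $v$ ranges over the vertices of $Y$ with a neighbour in $Z\setminus Y$. The
first term accounts for $B=\emptyset$. Any other admissible $B$ contains such a
vertex $v$, and a set $B$ containing $v$ is admissible for $(Z,Y)$ if and only if
$B-v$ is admissible for $(Z,Y-v)$.

\smallskip\noindent\textbf{Running Time.}
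Evaluate the recurrences with memoization, starting from $Y=V$. Each call
decreases $|Y|$, or passes from $H$ to $F$ with the same $Y$, so the recursion
terminates. The vertices removed in~\eqref{eq:open} and~\eqref{eq:grow} are
entries. By Lemma~\ref{lem:shore}, all components of every set $Y$ that occurs
are shores, so one of the recurrences always applies.

Every set $Z$ that occurs is a shore. Every set $Y$ that occurs is a shore, or
arises by deleting the first few components from $V$ or from a shore minus a
vertex. So $\OO(n\,m^2(\beta(G)+m)^2)$ triples $(i,Z,Y)$ occur. For each of them,
\eqref{eq:union} involves at most $3^n$ pairs $S'\subseteq S$, and the other
recurrences have at most $n+m+1$ terms for each $S$.
\qed\end{proof}

The edges of a bond lie in a single block, and the bonds of $G$ correspond to the
bonds of its blocks. Hence $\beta(G)=\sum_B\beta(B)$, summed over the blocks $B$.
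In a $2$-connected outerplanar graph, both sides of a bond are arcs of the outer
cycle, since otherwise two disjoint paths would cross. So a block with $k$
vertices contributes at most $\binom k2$ bonds.

\begin{corollary}
Both problems can be solved in time $3^n|I|^{\OO(1)}$ on outerplanar graphs, and
in particular on forests and on disjoint unions of cycles.
\end{corollary}

\subsection{On Graphs with Bounded Treewidth and Clique-Width}
We can now state the main result.

\begin{theorem}\label{thm:main}
Assume Hypothesis~\ref{hyp}. For every class $\mathscr F$ of connected graphs of
bounded clique-width, the following are equivalent.
\begin{enumerate}
\item $\mathscr F$ has polynomially many bonds.
\item \EGAL and \UTIL can both be solved in time $3^n|I|^{\OO(1)}$ on disjoint
unions of graphs from $\mathscr F$.
\item \EGAL is \FPT on $\mathscr F$, parameterized by the number of agents.
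\item \EGAL is non-uniformly \FPT on $\mathscr F$.
\item \EGAL with two agents has circuits of polynomial size on $\mathscr F$.
\end{enumerate}
\end{theorem}
\begin{proof}
The number of bonds is additive over components, so Theorem~\ref{thm:alg} gives
$1\Rightarrow2$. The implications $2\Rightarrow3\Rightarrow4\Rightarrow5$ are
immediate. Corollary~\ref{cor:lower} gives $5\Rightarrow1$, and this is the only
step that uses the hypothesis.
\qed\end{proof}

Since $\beta$ is also additive over blocks, Theorems~\ref{thm:alg}
and~\ref{thm:main} yield a stronger form of lifting.

\begin{corollary}\label{cor:lift}
Assume Hypothesis~\ref{hyp}, and let \EGAL be \FPT on a class $\mathscr F$ of
connected graphs of bounded clique-width. Then both problems can be solved in
time $3^n|I|^{\OO(1)}$ on the graphs in which every block with at least three
vertices belongs to $\mathscr F$.
\end{corollary}

Lastly, the equivalence of items 1 and 4 cannot be derived from a weaker
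assumption, even if only classes of treewidth two are considered.

\begin{theorem}\label{thm:converse}
If Hypothesis~\ref{hyp} is false, then \EGAL is non-uniformly \FPT on some class
of connected graphs of treewidth two that does not have polynomially many bonds.
\end{theorem}
\begin{proof}
If the hypothesis is false, there is an infinite set of integers $q\ge2$ along
which \SUS on $q$ numbers of at most $q^4$ bits has circuits of size
$\sigma(q)=2^{o(q)}$. For each such $q$, take $K_{2,q}$ with \emph{hubs}
$h_1,h_2$ and $q$ \emph{middle} vertices. Attach to $h_1$ a path, the
\emph{tail}, on $\lceil\max\{\sigma(q),2^{\sqrt q}\}\rceil$ new vertices. These
graphs have treewidth two, $m=2^{o(q)}$ vertices and at least $2^q$ bonds.

\smallskip\noindent\textbf{Reducing to two inequalities.}
The case $t=0$ is trivial, so let $t>0$. An agent who owns no hub receives one
middle vertex or a subpath of the tail. We enumerate the owners of the hubs and
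the initial segment of the tail that goes with $h_1$. For every other agent we
enumerate her middle vertex, or the fact that she is served in the tail. There
are at most $n^2m(q+1)^n\le f(n)m^2$ choices for a suitable $f$, because
$m\ge2^{\sqrt q}$.

For each consistent choice, the agents on middle vertices are checked directly,
and the rest of the tail is handled by Theorem~\ref{thm:alg}. If one agent owns
both hubs, her bundle is determined and is checked directly. Otherwise the at most
$q$ remaining middle vertices can be divided freely between the two owners. We
must then decide whether some $0/1$ vector $y$ satisfies two inequalities
\[
\sum_ka_ky_k\ge b,\qquad\sum_ka_k'(1-y_k)\ge b',
\]
with non-negative integer coefficients.

\smallskip\noindent\textbf{Reducing to Subset Sum.}
We use the scaling idea of Nederlof et al.~\cite{nlz}. An inequality with
$b\le0$ can be dropped, so let $b>0$. Put
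$\pi_h(y)=\sum_k\lfloor a_k/2^h\rfloor y_k$ for $h\ge0$. We claim that the first
inequality holds if and only if
\[
b/2^h\le\pi_h(y)<b/2^h+q\quad\text{for some }h.
\]
The lower bound implies the inequality. Conversely, take the largest $h$ with
$2^h\pi_h(y)\ge b$, and use $\pi_h(y)\le2\pi_{h+1}(y)+q$. Only values of $h$ up
to the bit length of the coefficients matter. So the first inequality is a
disjunction of polynomially many equations in $y$ with non-negative coefficients,
and likewise the second.

Merge each pair of equations into one, as in the proof of
Theorem~\ref{thm:reduction}. Discard those with a negative target, and pad the
others with zeros to instances of \SUS on exactly $q$ numbers. Frank and
Tardos~\cite{ft} compute in polynomial time, from $v\in\QQ^r$ and a positive
integer $\ell$, an integer vector $\bar v$ with
$\|\bar v\|_\infty\le2^{4r^3}\ell^{r(r+2)}$ such that $v\cdot x$ and
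$\bar v\cdot x$ have the same sign for all integer vectors $x$ with
$\|x\|_1<\ell$. With $r=q+1$ and $\ell=q+2$, this turns each instance into an
equivalent one with non-negative numbers of $\OO(q^3)$ bits. For large $q$, it is
decided by the circuit of size $\sigma(q)\le m$. The finitely many smaller $q$
are handled by exhaustive search. The total size is $f(n)3^n|I|^{\OO(1)}$.
\qed\end{proof}

\begin{thebibliography}{99}
\bibitem{source} Bandopadhyay, S., Datta, A., Dey, P., Hota, A., Sahu, A.: Fair,
efficient and connected allocations on graphs. arXiv:2608.18703 (2026)

\bibitem{becker} Becker, R., Lari, I., Lucertini, M., Simeone, B.: A
polynomial-time algorithm for max-min partitioning of ladders. Theory Comput.
Syst. \textbf{34} (2001)

\bibitem{bouveret} Bouveret, S., Cechl\'arov\'a, K., Elkind, E., Igarashi, A.,
Peters, D.: Fair division of a graph. In: IJCAI (2017). arXiv:1705.10239

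\bibitem{buchin} Buchin, M., Selbach, L.: Partitioning algorithms for weighted
trees and cactus graphs. arXiv:2001.00204 (2020)

\bibitem{deligkas} Deligkas, A., Eiben, E., Ganian, R., Hamm, T., Ordyniak, S.:
The parameterized complexity of connected fair division. In: IJCAI (2021)

\bibitem{df} Downey, R.G., Fellows, M.R.: Fundamentals of Parameterized
Complexity. Springer (2013)

\bibitem{duarte} Duarte, G.L., Eto, H., Hanaka, T., Kobayashi, Y., Kobayashi, Y.,
Lokshtanov, D., Pedrosa, L.L.C., Schouery, R.C.S., Souza, U.S.: Computing the
largest bond and the maximum connected cut of a graph. arXiv:2007.04513 (2020)

\bibitem{ft} Frank, A., Tardos, \'E.: An application of simultaneous Diophantine
approximation in combinatorial optimization. Combinatorica \textbf{7} (1987)

\bibitem{gallot} Gallot, P., Lhote, N., Nguy\^en, L.T.D.: The structure of
polynomial growth for tree automata/transducers and MSO set queries.
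arXiv:2501.10270 (2025)

\bibitem{grohe} Grohe, M.: The complexity of homomorphism and constraint
satisfaction problems seen from the other side. J. ACM \textbf{54} (2007)

\bibitem{hs} Horowitz, E., Sahni, S.: Computing partitions with applications to
the knapsack problem. J. ACM \textbf{21} (1974)

\bibitem{ito} Ito, T., Zhou, X., Nishizeki, T.: Partitioning a graph of bounded
tree-width to connected subgraphs of almost uniform size. J. Discrete Algorithms
\textbf{4} (2006)

\bibitem{marx} Marx, D.: Can you beat treewidth? Theory Comput. \textbf{6} (2010)

\bibitem{nlz} Nederlof, J., van Leeuwen, E.J., van der Zwaan, R.: Reducing a
target interval to a few exact queries. In: MFCS (2012)

\bibitem{eth} OpenAI: The Exponential Time Hypothesis is false. Preprint,
\url{https://github.com/openai/math} (October 2026)

\bibitem{subsetsum} OpenAI: Subset Sum in time $O(2^{0.49n})$. Preprint,
\url{https://github.com/openai/math} (October 2026)

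\bibitem{oum} Oum, S.: Rank-width is less than or equal to branch-width. J. Graph
Theory \textbf{57} (2008)

\bibitem{os} Oum, S., Seymour, P.: Approximating clique-width and branch-width.
J. Combin. Theory Ser. B \textbf{96} (2006)

\bibitem{sauer} Sauer, N.: On the density of families of sets. J. Combin. Theory
Ser. A \textbf{13} (1972)

\bibitem{shelah} Shelah, S.: A combinatorial problem; stability and order for
models and theories in infinitary languages. Pacific J. Math. \textbf{41} (1972)
\end{thebibliography}
\end{document}
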